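\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{^{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sX}{\mathsf{X}}

\begin{document}

\title{Sharp Tail Conditions for the Diffusion Parameters of Flows\\ in Stable and Critical Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the flows in open multi-class queueing networks that start empty and have renewal arrivals of finite variance, i.i.d.\ service times of finite mean and Bernoulli routing. When all loads are below one and the fluid model is stable, we show that the functional central limit theorem for the flows, and the convergence of their covariance rates to the diffusion parameters, are each equivalent to the condition $x^2\Prob(\eta>x)\to0$ on all service times $\eta$. Moments of order $3+\varepsilon$ were previously assumed. When the condition fails we find the order of the excess variance. We also allow critically loaded servers whose service times have finite variance, under state space collapse and reflection conditions that hold in every generalized Jackson network with loads at most one. The same tail condition characterizes the diffusion limit. A second one, still weaker than finite variance, characterizes uniform integrability of the squared supremum of the scaled flows. Under it we express the covariance rates of all flows through a reflected Brownian motion, and in closed form when there is one critical server.
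\end{abstract}

\section{Introduction}
\label{sec:intro}

Burke's theorem \cite{Burke} describes the output of the stationary M/M/1 queue completely. For most other queues, and for the traffic inside a network, no such description is available, and attention has turned to the first two moments. Decomposition methods such as the Queueing Network Analyzer \cite{QNA} and the innovations method \cite{Kim} summarize each stream of jobs by a rate and by variability parameters. An exact quantity of this kind is the matrix of covariance rates,
\begin{equation}
\label{eq:rates}
\lim_{t\to\infty}\frac{\Cov\big(F(t)\big)}{t},
\end{equation}
where the vector $F(t)$ counts the arrivals to each class, the transfers between each pair of classes and the exits from each class during $[0,t]$.

Moka, Nazarathy and Scheinhardt \cite[Theorem~1]{MNS} proved a functional central limit theorem (FCLT) for the arrivals and transfers in a multi-class network, and showed that their covariance rates equal the explicit parameters of the limiting Brownian motion. They assume that all loads are below one, that the fluid model is stable, and that the inter-arrival and service times have moments of order $3+\varepsilon$. The moments are needed for the queue length bounds of Dai and Meyn \cite{DaiMeyn}. (The first version of \cite{MNS}, by Nazarathy and Scheinhardt, instead assumes directly that the queues are negligible.) Networks with critically loaded servers are left there as an open problem.

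In this paper we find the exact conditions on the service times, and we treat stable and critical networks in one theorem. Throughout, the network starts empty, inter-arrival times have finite variance and service times have finite mean. Two conditions on a service time $\eta$ appear:
\begin{align}
\lim_{x\to\infty}x^2\,\Prob(\eta>x)&=0, \tag{T1}\label{T1}\\
\lim_{x\to\infty}\int_x^{x^2}y\,\Prob(\eta>y)\,dy&=0. \tag{T2}\label{T2}
\end{align}
Finite variance implies \eqref{T2}, and \eqref{T2} implies \eqref{T1}. Neither implication can be reversed, as the tails $(x^2\log x\log\log x)^{-1}$ and $(x^2\log x)^{-1}$ show.

For networks with loads below one and a stable fluid model, the FCLT for $F$ holds if and only if all service times satisfy \eqref{T1}. The same is true of the equality between \eqref{eq:rates} and the diffusion parameters. More precisely, up to $o(t)$, the total variance of the flows exceeds its Brownian value by an amount of order $\sum_k\E[\min(\eta_k,t)^3]$, where $\eta_k$ is a class $k$ service time.

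We call a server of load one a \emph{bottleneck}. We allow any number of bottlenecks, provided their service times have finite variance and the network satisfies the state space collapse and reflection conditions (A5)--(A6) below. These conditions hold in all generalized Jackson networks with loads at most one. The FCLT is again equivalent to \eqref{T1}, while uniform integrability (UI) of the squared supremum of the scaled flows is equivalent to \eqref{T2}. Under \eqref{T2} we identify \eqref{eq:rates}, in closed form when there is one bottleneck. An example shows that \eqref{T1} is no longer enough for this identification.

For service times of finite variance, the form of the weak limit follows from heavy traffic theory: see Reiman \cite{Reiman} and Chen and Mandelbaum \cite{CM} for single-class networks, and Bramson \cite{Bramson98}, Williams \cite{Williams98b} and Bramson and Dai \cite{BD} for multi-class networks. These weak limits do not by themselves give convergence of variances. Ye and Yao \cite{YeYao} obtain moment bounds in heavy traffic, from moments of the primitives of higher order than the one being bounded. The variance rate of the departures of a single critical queue was found by Al Hanbali, Mandjes, Nazarathy and Whitt \cite{AMNW}, and our closed form extends their factor $1-2/\pi$ to networks. Whitt and You \cite{WhittYou} study a different limit, that of stationary flows in generalized Jackson networks as the load increases to one. The effect of heavy tails on the output variance of single stationary queues was studied by Daley and Vesilo \cite{DV}.

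Our proofs use two existing ideas. One is Bramson's method \cite{Bramson98} of comparing short pieces of a sample path with fluid solutions. We apply it on all dyadic scales at once, and so bound the queues by the largest scale on which a primitive sequence violates its law of large numbers. The other is the zero service time network of \cite{MNS}. It is independent of the service times, and it locates those service times that matter at time $t$. The reason for two thresholds is that a stable network recovers from a long service, whereas a bottleneck never makes up the time for which it was starved.

Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:path} contains the pathwise estimates. The theorem is proved in Sections~\ref{sec:diff}--\ref{sec:UI}. Section~\ref{sec:examples} treats generalized Jackson networks, two queues in series and a numerical example, and Section~\ref{sec:conclusion} concludes.

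\section{Model and Main Result}
\label{sec:model}

There are $J$ servers and $K$ classes, and $\cC_j$ is the set of classes served by server $j$. For $\ell\ge1$, let $\xi_k(\ell)$ and $\eta_k(\ell)$ be the exogenous inter-arrival times and the service times of class $k$. Let $E_k$ and $S_k$ be the corresponding renewal counting processes. A class without exogenous arrivals has no sequence $\xi_k$, and then $E_k\equiv0$. The indicator $\phi_{i,j}(\ell)$ equals one if the $\ell$'th job to leave class $i$ goes to class $j$, where $j=0$ means that it exits. Put $\Phi_{i,j}(\ell)=\sum_{\ell'\le\ell}\phi_{i,j}(\ell')$.

The scheduling policy determines the time $T_k(t)$ devoted to class $k$ during $[0,t]$. The network starts empty. Its service completions, transfers, arrivals and queue lengths are
\begin{equation}
\label{eq:network}
\begin{aligned}
N_k(t)&=S_k(T_k(t)), & D_{i,j}(t)&=\Phi_{i,j}(N_i(t)),\\
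A_k(t)&=E_k(t)+\sum_{i=1}^K D_{i,k}(t), \qquad & Q_k(t)&=A_k(t)-N_k(t)\ge0 .
\end{aligned}
\end{equation}
The \emph{flow vector} $F$ has the entries $F_k=A_k$ and $F_{i,j}=D_{i,j}$, for $1\le i,k\le K$ and $0\le j\le K$. We include the exit flows, so that $N_k=\sum_jD_{k,j}$ is a linear function of $F$.

We write $|\cdot|$ for the $\ell^1$ norm and its operator norm, $|\cdot|_2$ for the Euclidean norm, and $\|x\|_t=\sup_{s\le t}|x(s)|$. The positive constants $c$ and $C$ may change from line to line. Convergence uniformly on compact sets is abbreviated u.o.c.

\subsection*{Probabilistic Assumptions}

\begin{enumerate}
\item[(A1)] The sequences $\xi_k$, $\eta_k$ and $(\phi_{k,0},\dots,\phi_{k,K})$ are i.i.d.\ and mutually independent. Inter-arrival and service times are positive, and each routing vector has exactly one entry equal to one.
\item[(A2)] Inter-arrival times have finite variance and service times have finite mean.
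\end{enumerate}
Put $\alpha_k=1/\E[\xi_k]$ (zero if there are no exogenous arrivals), $m_k=\E[\eta_k]=1/\mu_k$, $p_{i,j}=\E[\phi_{i,j}]$ and $P=(p_{i,j})_{1\le i,j\le K}$.

Each of the scalar sequences $\xi_k$, $\eta_k$ and $\phi_{k,j}$ is called a \emph{primitive sequence}. For a primitive sequence $\zeta$ let
\[
\zeta^\circ(x)=\sum_{1\le\ell\le x}\big(\zeta(\ell)-\E[\zeta]\big).
\]
Its \emph{counter} $\nu_\zeta(t)$ is $E_k(t)$ if $\zeta=\xi_k$, and $N_k(t)$ if $\zeta=\eta_k$ or $\zeta=\phi_{k,j}$.

\subsection*{Structural Network Assumptions}

\begin{enumerate}
\item[(A3)] The spectral radius of $P$ is less than one. With $\Lambda=(I-P\tr)^{-1}$, all entries of $\lambda=\Lambda\alpha$ are positive, and $\rho_j:=\sum_{k\in\cC_j}\lambda_km_k\le1$ for all $j$. Service times at servers with $\rho_j=1$ have finite variance.
\item[(A4)] The processes $T_k$ and the idle times $\cI_j(t)=t-\sum_{k\in\cC_j}T_k(t)$ start at zero and are non-decreasing. The process $T_k$ is constant on intervals where $Q_k=0$, and $\int_0^\infty\sum_{k\in\cC_j}Q_k\,d\cI_j=0$.
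\end{enumerate}
Positivity of $\lambda$ only removes classes that are never visited. By (A4), each $T_k$ is $1$-Lipschitz.

Let $\cB=\{j:\rho_j=1\}$ be the set of bottlenecks, let $d\ge0$ be their number, and let $\cI=(\cI_j)_{j\in\cB}$. Let $M$ be the $d\times K$ matrix with $M_{j,k}=m_k$ for $k\in\cC_j$ and $M_{j,k}=0$ otherwise. Thus $MQ$ measures the work at the bottlenecks, and $M\lambda=\mathbf 1$. When $d=0$, all terms involving bottlenecks are absent.

\subsection*{Fluid Models}

Call $(q,\tau)$ a \emph{path limit} if there are outcomes $\omega_n$, times $s_n\ge0$ and scales $r_n\to\infty$ such that, evaluated at $\omega_n$ and u.o.c.\ in $u\ge0$,
\begin{equation}
\label{eq:LLN}
\frac{\zeta^\circ(\nu_\zeta(s_n)+r_nu)-\zeta^\circ(\nu_\zeta(s_n))}{r_n}\to0\quad\text{for every primitive sequence }\zeta,
\end{equation}
and
\[
\frac{Q(s_n+r_nu)}{r_n}\to q(u),\qquad \frac{T(s_n+r_nu)-T(s_n)}{r_n}\to\tau(u).
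\]
A \emph{fluid model} of the network is a system of equations that every path limit satisfies, and whose solution set is invariant under time shifts and under the scalings $(q,\tau)\mapsto(q(a\,\cdot),\tau(a\,\cdot))/a$. It includes the basic equations: $\tau(0)=0$, $\tau$ is non-decreasing and Lipschitz,
\[
q(u)=q(0)+\alpha u-(I-P\tr)\diag(\mu)\tau(u)\ge0,
\]
and almost everywhere $\sum_{k\in\cC_j}\dot\tau_k\le1$, with equality when $\sum_{k\in\cC_j}q_k>0$. To these one adds the equations of the policy.

The usual fluid models, such as those of static priorities, FIFO and head-of-the-line proportional processor sharing (HLPPS), are of this kind, since their derivation uses only \eqref{eq:LLN}; see \cite{Bramson98,BramsonBook}. As in \cite{MNS}, our hypothesis concerns all solutions of the fluid equations, and not only the almost sure fluid limits.

\begin{enumerate}
\item[(A5)] There are a fluid model and a non-negative $K\times d$ matrix $\Delta$ with $M\Delta=I$ such that, for $\Pi=I-\Delta M$,
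\[
\lim_{u\to\infty}\ \sup\big\{|\Pi q(u)|:\ (q,\tau)\text{ a fluid solution},\ |q(0)|=1\big\}=0 .
\]
Moreover, $R=(M\Lambda\Delta)^{-1}$ exists and is completely-$\mathcal S$: for each principal submatrix $R'$ there is $x>0$ with $R'x>0$.
\end{enumerate}
For $d=0$ we have $\Pi=I$, and (A5) follows from the fluid stability assumed in \cite{MNS}. For $d=1$ the condition on $R$ is automatic, because $M\Lambda\Delta\ge M\Delta=1$. When all servers are bottlenecks, (A5) has been verified for FIFO networks of Kelly type and HLPPS networks \cite{Bramson98,Williams98b}, and for first-buffer-first-serve and last-buffer-first-serve re-entrant lines \cite{BD}.

\subsection*{Scaling Limits}

We centre the flows at their nominal rates: $F^\circ_k(t)=A_k(t)-\lambda_kt$, $F^\circ_{i,j}(t)=D_{i,j}(t)-\lambda_ip_{i,j}t$, and $N^\circ(t)=N(t)-\lambda t$. Let
\[
\widehat F^n(t)=\frac{F^\circ(nt)}{\sqrt n},
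\]
where $n\to\infty$ through the reals. Weak convergence in the Skorohod $J_1$ topology is denoted by $\Rightarrow$. A family is $C$-tight if it is tight and all its limit points are continuous.

To describe the limit we need some linear maps. Let $x=(x^E,x^\Phi,x^S)$ have entries $x^E_k$, $x^\Phi_{i,j}$ and, for $j\in\cB$, $x^S_j$. Put
\[
\sU x=\Lambda\Big(x^E_k+\sum_{i=1}^Kx^\Phi_{i,k}\Big)_{1\le k\le K},\qquad \sX x=M\sU x+x^S .
\]
For such $x$ and for $y\in\mathbb R^K$, define vectors $\sF x$ and $\Theta y$, indexed like $F$, by
\begin{align*}
(\sF x)_k&=(\sU x)_k, & (\sF x)_{i,j}&=x^\Phi_{i,j}+p_{i,j}(\sU x)_i,\\
(\Theta y)_k&=(P\tr y)_k, & (\Theta y)_{i,j}&=p_{i,j}\,y_i .
\end{align*}
Let $B=(B^E,B^\Phi,B^S)$ be a driftless Brownian motion made of the following independent blocks:
\begin{itemize}
\item $B^E_k$, with variance rate $\alpha_k^3\Var(\xi_k)$ (zero if $\alpha_k=0$);
\item $(B^\Phi_{i,j})_{0\le j\le K}$, with covariance rates $\lambda_ip_{i,j}(1_{\{j=j'\}}-p_{i,j'})$;
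\item $B^S_j$, with variance rate $\sum_{k\in\cC_j}\lambda_k\Var(\eta_k)$.
\end{itemize}
Put $F^0=\sF B$ and $X=\sX B$, and define the explicit matrices
\[
\Sigma^0=\Cov(F^0(1)),\quad \Gamma=\Cov(X(1)),\quad \Upsilon=\Cov(F^0(1),X(1)),\quad b=\Theta\Lambda\Delta R .
\]
The matrices $\Sigma^{(A)}$ and $\Sigma^{(D)}$ of \cite{MNS} are principal submatrices of $\Sigma^0$.

The bottlenecks enter through the Skorohod problem
\begin{equation}
\label{eq:SP}
Z=X+Y,\qquad RZ\ge0,\qquad \int_0^\infty(RZ)_j\,dY_j=0\quad(j\in\cB),
\end{equation}
where $Y$ is continuous and non-decreasing with $Y(0)=0$. Our last assumption makes its solution well defined.

\begin{enumerate}
\item[(A6)] Either (a) the problem \eqref{eq:SP} has at most one solution for every continuous path $X$ with $X(0)=0$; or (b) $\Gamma$ is non-singular and the policy is non-anticipating. The latter means that, for each $t$, the family of shifted primitive sequences $(\zeta(\nu_\zeta(t)+1+\ell))_{\ell\ge1}$ is independent of the paths of $E$, $D$ and $T$ on $[0,t]$.
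\end{enumerate}
Condition (a) always holds for $d\le1$. A policy that uses only the past and the head-of-the-line jobs is non-anticipating, as one sees by conditioning on the values of the counters.

Let $\Gamma^+$ be the Moore--Penrose inverse and put $B^\perp=B-\Cov(B(1),X(1))\Gamma^+X$. This Brownian motion is independent of $X$. Under (a), $Y$ is a function of $X$. Under (b), we take $RZ$ to be the semimartingale reflecting Brownian motion of \cite{TW} with pushing process $Y$, and we take $(X,Y)$ independent of $B^\perp$. In both cases the $d\times d$ matrices
\[
\Psi_1=\Cov(Z(1),X(1)),\qquad \Psi_2=\Cov(Z(1))
\]
depend only on $R$ and $\Gamma$.

\subsection*{Main Result}

We say that the network satisfies \eqref{T1} or \eqref{T2} if every $\eta_k$ does.

\begin{theorem}
\label{thm:main}
Consider a multi-class queueing network satisfying (A1)--(A6).

\medskip
(i) The processes $\widehat F^n$ converge weakly if and only if \eqref{T1} holds. The limit is then $\widehat F=F^0-bZ$.

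\medskip
(ii) Suppose that $d=0$, and let $g(t)=\sum_{k}\E[\min(\eta_k,t)^3]$. With no tail condition, the finite dimensional distributions of $\widehat F^n$ converge to those of $F^0$, and there are constants $0<c\le C<\infty$ such that
\begin{equation}
\label{eq:twosided}
c\,g(t)-o(t)\ \le\ \trace\big(\Cov(F(t))-t\,\Sigma^0\big)\ \le\ C\,g(t)+o(t).
\end{equation}
Moreover, $\Cov(F(t))/t\to\Sigma^0$ if and only if \eqref{T1} holds.

\medskip
(iii) For any $d$, the family $\{\|F^\circ\|_t^2/t,\ t\ge1\}$ is UI if and only if \eqref{T2} holds. In that case
\begin{equation}
\label{eq:general}
\lim_{t\to\infty}\frac{\Cov(F(t))}{t}
=\Sigma^0-b\,\Psi_1\Gamma^+\Upsilon\tr-\Upsilon\,\Gamma^+\Psi_1\tr b\tr+b\,\Psi_2\,b\tr .
\end{equation}

\medskip
(iv) If $d=1$ and \eqref{T2} holds, then
\begin{equation}
\label{eq:single}
\lim_{t\to\infty}\frac{\Cov(F(t))}{t}
=\Sigma^0-\frac12\big(b\Upsilon\tr+\Upsilon b\tr\big)+\Big(1-\frac2\pi\Big)\Gamma\,bb\tr .
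\end{equation}
The weighted output $MN(t)$ of the bottleneck has variance rate $(1-2/\pi)\Gamma$, which does not depend on the policy.
\end{theorem}

With $d=0$, parts (i) and (ii) give the diffusion limit and the covariance rates of \cite[Theorem~1]{MNS}, with $3+\varepsilon$ moments replaced by (A2) and \eqref{T1}. They also describe what happens beyond the threshold. If the heaviest service tail is of order $x^{-2}$, the total variance grows linearly, but strictly faster than the diffusion parameters predict. If it is of order $x^{-a}$ with $1<a<2$, the total variance is of order $t^{3-a}$, although $F^\circ(t)/\sqrt t$ is still asymptotically normal.

Besides classical results on random walks, the proof uses two facts about a completely-$\mathcal S$ matrix $R$.

The first is the oscillation inequality \cite[Theorem~5.1]{Williams98a}. Let $w=x+Ry\ge0$ be c\`adl\`ag paths, with $y$ non-negative and non-decreasing and $\int 1_{\{w_j>0\}}\,dy_j=0$ for all $j$. Then on every compact interval,
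\begin{equation}
\label{eq:osc}
\Osc(w)+\Osc(y)\le C\Osc(x),
\end{equation}
where $\Osc$ is the supremum of the norms of the increments and $C$ depends only on $R$.

The second is uniqueness in law \cite[Theorem~1.3]{TW}. Suppose that $\Gamma$ is non-singular, that $X$ is a Brownian motion with covariance $\Gamma$ with respect to some filtration, and that $Y$ is adapted and solves \eqref{eq:SP}. Then the law of $(RZ,Y)$, and hence that of $(X,Y)$, is determined by $R$ and $\Gamma$.

\section{Pathwise Estimates}
\label{sec:path}

\subsection*{The Zero Service Time Network}

We construct the zero service time network of \cite{MNS} from the same routing sequences as the actual network. Take the exogenous jobs in order of arrival, breaking ties by class. Each job travels through the network instantly, using at each class the first routing vector not yet used there. Let $\breve N_k(t)$ be the number of visits to class $k$ made by the jobs that have arrived by time $t$. Then
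\begin{equation}
\label{eq:zero}
\breve N_k(t)=E_k(t)+\sum_{i=1}^K\Phi_{i,k}(\breve N_i(t)).
\end{equation}
The routes of the jobs are independent paths of the Markov chain with matrix $P$, and they are independent of the arrival processes. The process $\breve N$ is independent of all service times. Let $\breve F$ be the flow vector with entries $\breve N_k$ and $\Phi_{i,j}(\breve N_i)$, and let $\breve F^\circ$ be its centred version.

\begin{lemma}
\label{lem:zero}
For all $t$ we have $N(t)\le A(t)\le\breve N(t)$. With $\kappa=|\lambda|+1$ and $\Omega_t=\{|\breve N(t)|\le\kappa t\}$,
\[
\lim_{t\to\infty}\E\big[(t+|\breve N(t)|)^2;\ \Omega_t^c\big]=0 .
\]
\end{lemma}

\begin{proof}
Suppose that $u\le t$ is the first time at which $N_k(u)>\breve N_k(t)$ for some $k$. A class $k$ service ends at $u$, so $Q_k(u-)\ge1$ by (A4). Hence
\[
N_k(u)\le A_k(u-)\le E_k(t)+\sum_i\Phi_{i,k}(\breve N_i(t))=\breve N_k(t),
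\]
a contradiction. Thus $N(t)\le\breve N(t)$, and \eqref{eq:zero} gives $A(t)\le\breve N(t)$.

For each $\varepsilon>0$, the probability that $E_k(t)>(\alpha_k+\varepsilon)t$ is exponentially small in $t$, by Chernoff's bound for the lower tail of a sum of positive variables. Route lengths have geometric tails, and the mean length of a route from $k$ is $(\mathbf 1\tr\Lambda)_k$. Since $\mathbf 1\tr\Lambda\alpha=|\lambda|$, another Chernoff bound shows that $\Prob(\Omega_t^c)$ is exponentially small. Finally, $\E|\breve N(t)|^4\le C\,\E|E(t)|^4=O(t^4)$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

On $\Omega_t$, all counters and $|Q|$ are at most $\kappa t$ throughout $[0,t]$. Every network process below is bounded on $[0,t]$ by $C(t+|\breve N(t)|)$. We may therefore work on $\Omega_t$ when proving convergence in probability, second moment bounds up to $o(1)$, or UI of squares. The same domination shows that UI over $t\ge1$ need only be checked as $t\to\infty$.

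\subsection*{The Noise Process}

Define $\beta=(\beta^E,\beta^\Phi,\beta^S)$ by
\[
\beta^E_k(t)=E_k(t)-\alpha_kt,\qquad \beta^\Phi_{i,j}=\phi_{i,j}^\circ(N_i),\qquad
\beta^S_j=\sum_{k\in\cC_j}(T_k-m_kN_k)\quad(j\in\cB).
\]
Define $\breve\beta$ in the same way, with $\breve N$ in place of $N$ and with third block zero. The flow identity in the next lemma is essentially Lemmas 3 and 4 of \cite{MNS}.

\begin{lemma}
\label{lem:algebra}
We have $\breve F^\circ=\sF\breve\beta$, and
\begin{gather}
N^\circ=\sU\beta-\Lambda Q,\qquad F^\circ=\sF\beta-\Theta\Lambda Q,\label{eq:flows}\\
MQ=R\big(\sX\beta-M\Lambda\Pi Q\big)+R\,\cI .\label{eq:work}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:network},
\[
Q_k(t)=\alpha_kt+\beta^E_k(t)+\sum_i\beta^\Phi_{i,k}(t)-\big((I-P\tr)N(t)\big)_k .
\]
Multiplying by $\Lambda$ gives the first identity in \eqref{eq:flows}. The second follows from $A=N+Q$, $\Lambda-I=P\tr\Lambda$ and $D_{i,j}=\beta^\Phi_{i,j}+p_{i,j}N_i$. Starting from \eqref{eq:zero}, the same computation with $Q=0$ gives $\breve F^\circ=\sF\breve\beta$.

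Since $M\lambda=\mathbf 1$, we have $MN^\circ=-\beta^S-\cI$. Hence $M\Lambda Q=\sX\beta+\cI$. Substituting $Q=\Delta MQ+\Pi Q$ gives \eqref{eq:work}.
\end{proof}

\begin{lemma}
\label{lem:noise}
The families $\{\|\beta\|_t^2/t,\ t\ge1\}$ and $\{\|\breve F^\circ\|_t^2/t,\ t\ge1\}$ are UI, and $\breve F^\circ(n\,\cdot)/\sqrt n\Rightarrow F^0$. If $N^\circ(n\,\cdot)/n\to0$ u.o.c.\ in probability, then $\beta(n\,\cdot)/\sqrt n\Rightarrow B$.
\end{lemma}

\begin{proof}
By the definition of a renewal counting process,
\begin{equation}
\label{eq:walks}
\begin{aligned}
\big|\beta^E_k(s)+\alpha_k\,\xi_k^\circ(E_k(s))\big|&\le\alpha_k\,\xi_k(E_k(s)+1),\\
\big|T_k(s)-m_kN_k(s)-\eta_k^\circ(N_k(s))\big|&\le\eta_k(N_k(s)+1).
\end{aligned}
\end{equation}
So on $\Omega_t$, both $\|\beta\|_t$ and $\|\breve\beta\|_t$ are at most $C(1+\sum_\zeta\|\zeta^\circ\|_{\kappa t+1})$. The sum runs over the inter-arrival, routing and bottleneck service sequences, all of which have finite variance. For such a sequence $\|\zeta^\circ\|_{\kappa t+1}^2/t$ is UI. Indeed, one splits $\zeta$ into a bounded part and a part that is small in $L^2$, and applies Doob's inequality in $L^4$ and in $L^2$ respectively. This proves the statements on UI.

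For a sequence of finite variance, the largest of the first $\kappa t+1$ terms is $o(\sqrt t)$ in probability. Thus the right sides of \eqref{eq:walks} are negligible on the diffusion scale. Donsker's theorem and the random time change theorem give the last statement. The same argument applies to the first two blocks of $\breve\beta$, because the bound on $\|\breve F^\circ\|_t$ implies that $\breve N(nt)/n\to\lambda t$ u.o.c.\ in probability.
\end{proof}

\subsection*{Regular Windows}

Fix $0<\delta<1$ and let $r\ge1$. An integer $\ell\ge0$ is \emph{bad for $\zeta$ at scale $r$} if
\[
\sup_{0\le x\le r/\delta}\big|\zeta^\circ(\ell+x)-\zeta^\circ(\ell)\big|>\delta r .
\]
A pair $(s,r)$ is \emph{regular} if $r\ge1/\delta$ and no counter $\nu_\zeta(s)$ is bad for its sequence $\zeta$ at scale $r$. Decreasing $\delta$ makes regularity more restrictive. The following lemma is a deterministic form of the compactness argument in \cite{Bramson98}.

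\begin{lemma}
\label{lem:fluid}
For each $\varepsilon>0$ there are $L\ge1$ and $\delta$ with the following property. If $(s,r)$ is regular and $|Q(s)|\le r$, then
\[
|\Pi Q(s+ru)|\le\varepsilon r\qquad\text{for }L/2\le u\le L .
\]
If $s=0$, this bound holds for all $0\le u\le L$.
\end{lemma}

\begin{proof}
Let $\theta(u)$ be the supremum of $|\Pi q(v)|$ over $v\ge u$ and over fluid solutions with $|q(0)|=1$. By (A5), $\theta(u)$ decreases to zero. By shifting and scaling,
\[
|\Pi q(u)|\le a\,\theta\big((u-u_1)/a\big)\qquad\text{if }|q(u_1)|=a>0\text{ and }u\ge u_1 .
\]
If $q(0)=0$ and $q(u)\ne0$, let $u_1$ decrease to the last zero of $q$ before $u$. This gives $\Pi q(u)=0$. So $\Pi q\equiv0$ when $q(0)=0$, and $|\Pi q(u)|\le\theta(u)$ whenever $|q(0)|\le1$. Choose $L$ with $\theta(L/2)<\varepsilon$.

Suppose that the assertion fails for each $\delta=1/n$, at some $\omega_n,s_n,r_n,u_n$. Then $r_n\ge n$ and \eqref{eq:LLN} holds. In particular, the inter-arrival and service times in progress at $s_n$ are $o(r_n)$. Inverting the partial sums gives, u.o.c.,
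\[
\frac{E_k(s_n+r_nu)-E_k(s_n)}{r_n}\to\alpha_ku,\qquad
\frac{S_k(T_k(s_n)+r_nu)-N_k(s_n)}{r_n}\to\mu_ku .
\]
Pass to a subsequence along which $u_n$, $Q(s_n)/r_n$ and the scaled increments of the Lipschitz process $T$ all converge. We may also assume that either all $u_n\ge L/2$ or all $s_n=0$. By \eqref{eq:network} and \eqref{eq:LLN}, $Q(s_n+r_n\,\cdot)/r_n$ converges u.o.c.\ as well. We obtain a path limit, hence a fluid solution, with $|q(0)|\le1$ and $|\Pi q(u)|\ge\varepsilon$, where $u\ge L/2$ or $q(0)=0$. This contradicts the first paragraph.
\end{proof}

Next we estimate the probability of a bad index, using only a finite mean. For a primitive sequence $\zeta$ put
\[
h_\zeta(r)=\frac{\E[\min(\zeta,r)^4]}{r^3}=\frac4{r^3}\int_0^rx^3\,\Prob(\zeta>x)\,dx .
\]

\begin{lemma}
\label{lem:window}
Fix $\delta$. For all $r\ge1$, the probability that a given interval of length $x$ contains an integer that is bad for $\zeta$ at scale $r$ is at most $C(1+x/r)\,h_\zeta(r)$.
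\end{lemma}

\begin{proof}
Put $a=1+1/\delta$. After covering the interval by blocks of length $r$, it suffices to prove
\[
\Prob\big(\|\zeta^\circ\|_{ar}>\delta r/2\big)\le C\,h_\zeta(r).
\]
The case $\zeta\equiv0$ is trivial. Otherwise $h_\zeta$ is bounded away from zero for bounded $r$, so we may take $r$ large. Let $\zeta_r=\min(\zeta,r)$. The probability that one of the first $ar$ terms exceeds $r$ is at most $ar\,\Prob(\zeta>r)\le a\,h_\zeta(r)$. For large $r$ we have $a\,\E[\zeta-\zeta_r]\le\delta/4$. It remains to bound the probability that the centred walk with steps $\zeta_r$ exceeds $\delta r/4$ in absolute value within $ar$ steps. By the inequalities of Doob and Rosenthal with exponent six, this is at most
\[
Cr^{-6}\Big(r\,\E[\zeta_r^6]+r^3\big(\E[\zeta_r^2]\big)^3\Big).
\]
Now $\E[\zeta_r^6]\le r^2\E[\zeta_r^4]$, and H\"older's inequality gives $(\E[\zeta_r^2])^3\le(\E[\zeta])^2\,\E[\zeta_r^4]$.
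\end{proof}

From now on scales are dyadic, $r\in\{1,2,4,\dots\}$, and sums over $r$ run over these values. For $t\ge1$, let $\chi_\zeta(t)$ be the largest dyadic $r\le2\kappa t$ such that either $r<1/\delta$ or some $\ell\le\kappa t$ is bad for $\zeta$ at scale $r$. Put $\chi(t)=\max_\zeta\chi_\zeta(t)$.

\begin{lemma}
\label{lem:scale}
Fix $\delta$. If $\zeta$ satisfies \eqref{T1}, then $\chi_\zeta(t)/\sqrt t\to0$ in probability. If $\zeta$ satisfies \eqref{T2}, then $\E[\chi_\zeta(t)^2]=o(t)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:window}, $\Prob(\chi_\zeta(t)=r)\le C(t/r)h_\zeta(r)$ for $1/\delta\le r\le2\kappa t$. Under \eqref{T1} we have $rh_\zeta(r)\to0$. Fix $\varepsilon>0$ and put $y=\varepsilon\sqrt t$. For large $t$,
\[
\Prob(\chi_\zeta(t)>y)\le Ct\sum_{r>y}\frac{h_\zeta(r)}{r}\le\frac{C}{\varepsilon^2}\sup_{r>y}rh_\zeta(r)\to0 .
\]
Similarly, by exchanging the sum and the integral,
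\begin{align*}
\frac{\E[\chi_\zeta(t)^2]}{t}&\le\varepsilon^2+C\sum_{y<r\le2\kappa t}rh_\zeta(r)\\
&\le\varepsilon^2+\frac C{y^2}\int_0^yx^3\,\Prob(\zeta>x)\,dx+C\int_y^{2\kappa t}x\,\Prob(\zeta>x)\,dx .
\end{align*}
The middle term tends to zero by \eqref{T1}. For large $t$ we have $[y,2\kappa t]\subset[y,y^2]\cup[y^2,y^4]$, so the last term tends to zero under \eqref{T2}.
\end{proof}

\begin{proposition}
\label{prop:bound}
For each $\varepsilon>0$ there is $\delta$ such that, on $\Omega_t$,
\begin{equation}
\label{eq:collapse}
\|\Pi Q\|_t\le2\varepsilon\|Q\|_t+|\Pi|\,\chi(t).
\end{equation}
There are also $\delta$ and $C$ such that, on $\Omega_t$,
\begin{equation}
\label{eq:Qbound}
\|Q\|_t\le C\big(\|\beta\|_t+\chi(t)\big).
\end{equation}
\end{proposition}

\begin{proof}
Take $L$ and $\delta$ from Lemma~\ref{lem:fluid}. We may assume that $\|Q\|_t\ge1$. Let $r$ be dyadic with $r/2<\|Q\|_t\le r$, so that $r\le2\kappa t$. If $r\le\chi(t)$, then \eqref{eq:collapse} is immediate. Otherwise $(s,r)$ is regular for all $s\le t$. For $v\le t$, Lemma~\ref{lem:fluid} with $s=(v-Lr)^+$ gives $|\Pi Q(v)|\le\varepsilon r\le2\varepsilon\|Q\|_t$.

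By (A4), the inequality \eqref{eq:osc} applies to \eqref{eq:work}. Together with $Q=\Delta MQ+\Pi Q$, it gives $\|Q\|_t\le C_0(\|\beta\|_t+\|\Pi Q\|_t)$, with $C_0$ independent of $\varepsilon$. (For $d=0$ this is trivial.) Now use \eqref{eq:collapse} with $\varepsilon=1/(4C_0)$.
\end{proof}

\section{The Diffusion Limit}
\label{sec:diff}

The necessity of both tail conditions rests on one observation. Let
\[
\eta_k^*(t)=\max\{\eta_k(\ell):\ell\le\lambda_kt/2\},
\]
where an empty maximum is zero. Since $T_k$ is $1$-Lipschitz,
\begin{equation}
\label{eq:gap}
\begin{gathered}
\text{if }N_k(t)\ge\lambda_kt/2,\text{ then }N_k\text{ is constant}\\
\text{on an interval of length }\eta_k^*(t)\text{ in }[0,t].
\end{gathered}
\end{equation}
For sufficiency we need to identify the limit points.

\begin{lemma}
\label{lem:identify}
Assume \eqref{T1}. Then $n^{-1/2}(\beta,Q)(n\,\cdot)\Rightarrow(B,\Delta RZ)$.
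\end{lemma}

\begin{proof}
All primitive sequences satisfy \eqref{T1}. By Lemmas~\ref{lem:noise} and~\ref{lem:scale} and \eqref{eq:Qbound}, the variables $\|Q\|_t/\sqrt t$ are tight. Since $\varepsilon$ in \eqref{eq:collapse} is arbitrary, $\|\Pi Q\|_t/\sqrt t\to0$ in probability. By \eqref{eq:flows}, $\|N^\circ\|_t/t\to0$ in probability. Lemma~\ref{lem:noise} now gives $\beta(n\,\cdot)/\sqrt n\Rightarrow B$.

Applying \eqref{eq:osc} to \eqref{eq:work} on short intervals shows that $n^{-1/2}(\beta,\cI,MQ)(n\,\cdot)$ is $C$-tight. Every limit point has the form $(B,Y,RZ)$, where $Z=X+Y$, $RZ\ge0$, and $Y$ is non-decreasing from zero. Take a Skorohod representation. If $(RZ)_j>0$ on a compact interval, then so is the $j$'th approximating workload for large $n$. Hence the approximating idle time, and therefore $Y_j$, is constant on that interval. So \eqref{eq:SP} holds. As $Q=\Delta MQ+\Pi Q$, it remains to identify the law of $(B,Y)$. Under (A6)(a) this is done, because $Y$ is determined by $X$.

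Assume (A6)(b) and fix $t$. By \eqref{eq:walks}, up to a negligible error, $\beta(nt+nu)-\beta(nt)$ is a linear function of the increments $\zeta^\circ(\nu_\zeta(nt+nu))-\zeta^\circ(\nu_\zeta(nt))$ of walks with finite variance. Let $\bar\nu_\zeta$ be the rate, $\alpha_k$ or $\lambda_k$, of the counter. The scaled walks are $C$-tight and the counters obey the functional law of large numbers. So these increments may be replaced by
\[
\zeta^\circ\big(\nu_\zeta(nt)+1+\bar\nu_\zeta nu\big)-\zeta^\circ\big(\nu_\zeta(nt)+1\big),
\]
with an error that is $o(\sqrt n)$ in probability, u.o.c.\ in $u$. By (A6)(b), the new increments are jointly independent of the path of $(\beta,\cI)$ on $[0,nt]$. Independence passes to weak limits, so $B$ is a Brownian motion with respect to the filtration $(\mathcal F_t)$ generated by $(B,Y)$.

It follows that the increments of $X$ after $t$, the increments of $B^\perp$ after $t$, and $\mathcal F_t$ are mutually independent. Thus $X$ is a Brownian motion with respect to $\mathcal F_t\vee\sigma(B^\perp)$. It remains one after conditioning on any event in $\sigma(B^\perp)$ of positive probability. By uniqueness in law, the conditional law of $(X,Y)$ is always the one determined by $R$ and $\Gamma$. So $(X,Y)$ has that law and is independent of $B^\perp$, as required.
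\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main} (i):}
Under \eqref{T1}, Lemma~\ref{lem:identify} and \eqref{eq:flows} give $\widehat F^n\Rightarrow\sF B-\Theta\Lambda\Delta RZ=F^0-bZ$.

Conversely, suppose that $\widehat F^n$ converges weakly. Its jumps are at most $C/\sqrt n$, so the limit is continuous and $N_k^\circ(n\,\cdot)/\sqrt n$ is $C$-tight. In particular, $\Prob(N_k(n)<\lambda_kn/2)\to0$. If $N_k(n)\ge\lambda_kn/2$ and $\eta_k^*(n)>\sqrt n$, then by \eqref{eq:gap} this scaled process changes by $\lambda_k$ over a subinterval of $[0,1]$ of length $n^{-1/2}$. By $C$-tightness the probability of this tends to zero. Therefore
\[
\Prob\big(\eta^*_k(n)\le\sqrt n\big)=\big(1-\Prob(\eta_k>\sqrt n)\big)^{\lfloor\lambda_kn/2\rfloor}\to1 .
\]
Hence $n\,\Prob(\eta_k>\sqrt n)\to0$, which is \eqref{T1}.
\qed

\section{Asymptotic Variance in Stable Networks}
\label{sec:stable}

In this section $d=0$, so $\Pi=I$, and no tail condition is assumed. Proposition~\ref{prop:bound} is too crude here, since it counts every long service in $[0,t]$. We instead estimate, at the single time $t$, the \emph{backlog}
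\[
H(t)=\breve N(t)-N(t)\ge0 .
\]

\begin{proposition}
\label{prop:upper}
We have $|H(t)|/\sqrt t\to0$ in probability, and $\E|H(t)|^2\le Cg(t)+o(t)$.
\end{proposition}

\begin{proof}
Take $L$ and $\delta$ from Lemma~\ref{lem:fluid} with $\varepsilon=1/2$, and decrease $\delta$ so that $|\Lambda|K^2\delta\le1/4$. Put $a=2|\Lambda|\ge2$. Let $\chi_0(t)$ be the maximum of $\chi_\zeta(t)$ over the inter-arrival and routing sequences only. These have finite variance, so $\E[\chi_0(t)^2]=o(t)$ by Lemma~\ref{lem:scale}. The pathwise statements below are made on $\Omega_t$.

\emph{Step 1: backlog and queue length.} We claim that
\begin{equation}
\label{eq:HQ}
|H(s)|\le\max\{a|Q(s)|,\ \chi_0(t)\},\qquad s\le t .
\end{equation}
Subtracting the equation for $A$ in \eqref{eq:network} from \eqref{eq:zero} gives
\[
\big((I-P\tr)H(s)\big)_k=Q_k(s)+\sum_i\Big(\phi^\circ_{i,k}\big(N_i(s)+H_i(s)\big)-\phi^\circ_{i,k}\big(N_i(s)\big)\Big).
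\]
Suppose that $|H(s)|>\chi_0(t)$, and take the dyadic $r$ with $r/2<|H(s)|\le r$. Then $\chi_0(t)<r\le2\kappa t$, so each difference in the sum is at most $\delta r$ in absolute value. Hence
\[
|H(s)|\le|\Lambda|\,|Q(s)|+|\Lambda|K^2\delta r\le|\Lambda|\,|Q(s)|+|H(s)|/2,
\]
which proves \eqref{eq:HQ}.

\emph{Step 2: descent through the scales.} Put $t_r=(t-Lr)^+$, and let $\bar r$ be the dyadic number in $(\kappa t,2\kappa t]$. Let $r^*$ be the largest dyadic $r\le\bar r$ for which $(t_r,r)$ is not regular. It exists, because $r=1$ qualifies. We claim that
\begin{equation}
\label{eq:descent}
|Q(t_r)|\le r\quad\text{and}\quad|Q(t)|\le r\qquad\text{for }r^*\le r\le\bar r .
\end{equation}
This is clear for $r=\bar r$. Suppose that it holds for $2r$, where $r^*<2r\le\bar r$. Then $(t_{2r},2r)$ is regular and $|Q(t_{2r})|\le2r$. If $t_{2r}>0$, the times $t_r$ and $t$ equal $t_{2r}+2ru$ with $u=L/2$ and $u=L$ respectively. If $t_{2r}=0$, both lie in $[0,2rL]$. In either case Lemma~\ref{lem:fluid} gives \eqref{eq:descent} for $r$.

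\emph{Step 3: locating the bad service times.} Let $\mathcal A_r$ be the event that, for some $k$, the interval $[\breve N_k(t_r)-ar,\ \breve N_k(t_r)]$ contains an integer that is bad for $\eta_k$ at scale $r$. Since $\breve N$ is independent of the service times, Lemma~\ref{lem:window} gives
\[
\Prob(\mathcal A_r)\le C\sum_kh_{\eta_k}(r),
\]
uniformly in $t$. Let $\chi_1(t)$ be the largest dyadic $r\le\bar r$ for which $\mathcal A_r$ occurs, or zero if there is none.

Suppose that $r^*>\chi_0(t)$. Then regularity at $r^*$ can fail only because $N_k(t_{r^*})$ is bad for some $\eta_k$. By \eqref{eq:HQ} and \eqref{eq:descent}, $|H(t_{r^*})|\le ar^*$, so $\mathcal A_{r^*}$ occurs. Thus $r^*\le\max\{\chi_0(t),\chi_1(t)\}$ in all cases. Using \eqref{eq:HQ} and \eqref{eq:descent} once more,
\begin{equation}
\label{eq:Hbound}
|H(t)|\le a\max\{\chi_0(t),\chi_1(t)\}.
\end{equation}

Summing geometric series gives, for $x\ge0$,
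\[
\sum_r\frac{\min(x,r)^4}{r^3}\le Cx,\qquad\sum_{r\le2\kappa t}\frac{\min(x,r)^4}{r}\le C\min(x,t)^3 .
\]
The first bound shows that $\sum_rh_{\eta_k}(r)<\infty$, so the variables $\chi_1(t)$ are tight. The second shows that $\E[\chi_1(t)^2]\le\sum_{r\le\bar r}r^2\Prob(\mathcal A_r)\le Cg(t)$. Both assertions now follow from \eqref{eq:Hbound} and Lemma~\ref{lem:zero}.
\end{proof}

The matching lower bound does not use the fluid model.

\begin{proposition}
\label{prop:lower}
We have $\E|H(t)|^2\ge c\,g(t)-C$.
\end{proposition}

\begin{proof}
Fix $k$. By Lorden's inequality \cite{Lorden}, the residual inter-arrival time of class $i$ at any time $s$ has mean at most $\E[\xi_i^2]/\E[\xi_i]$. After it the arrival process starts afresh, and the routes are independent of the arrivals. So $(\breve N_k(s+y)-\breve N_k(s))/y\to\lambda_k$ in probability as $y\to\infty$, uniformly in $s$. Choose $y_0\ge24/\lambda_k$ such that, for $y\ge y_0$ and all $s$, the event
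\begin{equation}
\label{eq:inflow}
\breve N_k(s+y)-\breve N_k(s)\ge2\lambda_ky/3
\end{equation}
has probability at least $1/2$.

Let $y_0\le y\le t$ and $s=t-y$. Consider the event that $\eta_k(\ell)>y$ for some $\ell$ with
\[
\breve N_k(s)+2\le\ell\le\breve N_k(s)+\lambda_ky/3 .
\]
There are at least $\lambda_ky/4$ such indices. Since $y\,\Prob(\eta_k>y)\le m_k$, the conditional probability of this event given $\breve N$ is at least
\[
1-\exp\big(-\lambda_ky\,\Prob(\eta_k>y)/4\big)\ge c\,y\,\Prob(\eta_k>y).
\]
As $N_k(s)\le\breve N_k(s)$, service number $\ell$ has not begun at time $s$. It lasts longer than $y$, so it is not complete at time $t$, and $N_k(t)<\ell$. If \eqref{eq:inflow} also holds, then $H_k(t)\ge\lambda_ky/3$. Therefore
\[
\Prob\big(H_k(t)\ge\lambda_ky/3\big)\ge c\,y\,\Prob(\eta_k>y),\qquad y_0\le y\le t .
\]
Integrating against $y\,dy$ gives
\[
\E[H_k(t)^2]\ge c\int_{y_0}^t3y^2\,\Prob(\eta_k>y)\,dy\ge c\,\E[\min(\eta_k,t)^3]-C .
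\]
Summing over $k$ completes the proof.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main} (ii):}
Let $G=\breve F-F$. The entries $G_{i,j}$ are non-negative and sum over $j$ to $H_i$, while $0\le G_k\le H_k$ by Lemma~\ref{lem:zero}. Hence $c|H|\le|G|_2\le C|H|$. By Proposition~\ref{prop:upper}, $G(t)/\sqrt t\to0$ in probability. With Lemma~\ref{lem:noise}, this gives the convergence of the finite dimensional distributions.

Put $x_t=(\breve F(t)-\E[\breve F(t)])/\sqrt t$, $y_t=G(t)/\sqrt t$ and $v_t=\E|y_t|_2^2$. By Lemma~\ref{lem:noise}, the variables $|x_t|_2^2$ are UI and $\Cov(x_t)\to\Sigma^0$. For every $\varepsilon>0$,
\begin{align*}
\big|\E[x_t\tr y_t]\big|&\le\varepsilon\,\E|x_t|_2+\Big(v_t\,\E\big[|x_t|_2^2;\ |y_t|_2>\varepsilon\big]\Big)^{1/2},\\
\big|\E[y_t]\big|_2^2&\le2\varepsilon^2+2v_t\,\Prob(|y_t|_2>\varepsilon).
\end{align*}
Since $y_t\to0$ in probability, both left sides are $o(1+v_t)$. Therefore
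\[
\frac{\trace\Cov(F(t))}{t}=\trace\Cov(x_t-y_t)=\trace\Sigma^0+v_t+o(1+v_t).
\]
Propositions~\ref{prop:upper} and~\ref{prop:lower} now give \eqref{eq:twosided}.

Finally,
\[
t^3\,\Prob(\eta_k>t)\le\E[\min(\eta_k,t)^3]=\int_0^t3y^2\,\Prob(\eta_k>y)\,dy,
\]
so \eqref{T1} is equivalent to $g(t)=o(t)$. If this holds, then $v_t\to0$, and $\Cov(F(t))/t\to\Sigma^0$ by the Cauchy--Schwarz inequality. Conversely, this convergence and \eqref{eq:twosided} force $g(t)=o(t)$.
\qed

\section{Uniform Integrability and Bottlenecks}
\label{sec:UI}

We return to general $d$, beginning with the necessity of \eqref{T2}.

\begin{lemma}
\label{lem:T2}
If $\{\|N_k^\circ\|_t^2/t,\ t\ge1\}$ is UI, then $\eta_k$ satisfies \eqref{T2}.
\end{lemma}

\begin{proof}
If $N_k(t)<\lambda_kt/2$, then $\|N_k^\circ\|_t\ge\lambda_kt/2$. Otherwise \eqref{eq:gap} gives $2\|N_k^\circ\|_t\ge\lambda_k\eta_k^*(t)$. So the variables $V_t=\min(\eta_k^*(t),t)^2/t$ are UI. In particular, for large $t$ and all $x\ge t^{2/3}$ we have $\Prob(\eta_k^*(t)>x)\le1/2$, and then
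\[
\lfloor\lambda_kt/2\rfloor\,\Prob(\eta_k>x)\le-\log\Prob(\eta_k^*(t)\le x)\le2\,\Prob(\eta_k^*(t)>x).
\]
Consequently,
\[
\int_{t^{2/3}}^tx\,\Prob(\eta_k>x)\,dx\le\frac Ct\int_{t^{2/3}}^t2x\,\Prob(\eta_k^*(t)>x)\,dx=C\,\E\big[(V_t-t^{1/3})^+\big]\to0 .
\]
Since $[\sqrt t,t]\subset[t^{4/9},t^{2/3}]\cup[t^{2/3},t]$, condition \eqref{T2} follows.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:main} (iii):}
Necessity follows from Lemma~\ref{lem:T2}, since $|N_k^\circ|\le|F^\circ|$. Assume \eqref{T2}. By \eqref{eq:flows} and \eqref{eq:Qbound}, on $\Omega_t$,
\[
\|F^\circ\|_t\le C\big(\|\beta\|_t+\chi(t)\big).
\]
Lemmas~\ref{lem:zero}, \ref{lem:noise} and~\ref{lem:scale} give the required UI.

By part (i), $F^\circ(t)/\sqrt t\Rightarrow F^0(1)-bZ(1)$. Hence $\Cov(F(t))/t$ converges to the covariance matrix of this limit. The process $F^0-\Upsilon\Gamma^+X=\sF B^\perp$ is independent of $Z$. So $\Cov(Z(1),F^0(1))=\Psi_1\Gamma^+\Upsilon\tr$, and \eqref{eq:general} follows.
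\qed

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:main} (iv):}
Here $R>0$, so $Y(t)=-\inf_{s\le t}X(s)$. Both $Y(1)$ and $Z(1)$ have the law of $|X(1)|$. This gives $\Psi_2=(1-2/\pi)\Gamma$, and also
\[
\Gamma=\E\big[(Z(1)-X(1))^2\big]=2\Gamma-2\Psi_1 ,
\]
so that $\Psi_1=\Gamma/2$. Substituting in \eqref{eq:general} gives \eqref{eq:single}. (If $\Gamma=0$, then $\Upsilon=0$ as well.)

By \eqref{eq:flows} and Lemma~\ref{lem:identify}, the limit of $MN^\circ(t)/\sqrt t$ is $W-Z(1)$, where $W=M\sU B(1)$. Since $X(1)=W+B^S(1)$ with independent summands,
\[
2\Cov(W,Z(1))=\Cov(W,X(1))=\Var(W).
\]
Hence $\Var(W-Z(1))=\Psi_2$, and the UI in (iii) gives the last assertion.
\qed

\section{Examples}
\label{sec:examples}

\subsection*{Generalized Jackson Networks}

When every server has one class, no hypothesis on the fluid model is needed. The draining of the under-loaded queues is classical (see \cite[Chapter~7]{ChenYao}). We include a short proof, in a form that also serves the numerical example.

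\begin{lemma}
\label{lem:drain}
Let $\cN$ be a set of classes, each with its own server and with $\lambda_k<\mu_k$. Suppose that a fluid solution satisfies, almost everywhere,
\[
\sum_{i\notin\cN}p_{i,k}\,\mu_i\dot\tau_i\le\sum_{i\notin\cN}p_{i,k}\,\lambda_i,\qquad k\in\cN .
\]
Then $q_k(u)=0$ for all $k\in\cN$ and $u\ge C|q(0)|$, where $C$ does not depend on the solution.
\end{lemma}

\begin{proof}
Let $P_\cN$ and $q_\cN$ be the restrictions to $\cN$. Put $v=(I-P_\cN\tr)^{-1}q_\cN$, $w=(I-P_\cN\tr)^{-1}\mathbf 1$ and $\psi=\max_kv_k/w_k$. The hypothesis and the equation $\lambda=\alpha+P\tr\lambda$ give $\dot v_k\le\lambda_k-\mu_k\dot\tau_k$. If $\psi>0$ and $k$ attains the maximum, then
\[
q_k=v_k-(P_\cN\tr v)_k\ge\psi\big(w_k-(P_\cN\tr w)_k\big)=\psi>0,
\]
so $\dot\tau_k=1$. Thus $\dot\psi\le-\min_k(\mu_k-\lambda_k)/w_k$ almost everywhere on $\{\psi>0\}$.
\end{proof}

\begin{proposition}
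\label{prop:GJN}
If every server has one class, then (A1)--(A4) imply (A5) and (A6).
\end{proposition}

\begin{proof}
Identify classes with servers. Let $\Delta_{j,j}=\mu_j$ for $j\in\cB$, with all other entries zero. Then $\Pi q$ consists of the non-bottleneck queues. Since $\mu_i\dot\tau_i\le\lambda_i$ for $i\in\cB$, Lemma~\ref{lem:drain} applies to these queues.

The restriction of $\Lambda$ to $\cB$ is $(I-\widetilde P\tr)^{-1}$, where $\widetilde P$ is the transition matrix of the routing chain observed only on $\cB$. This chain is transient. Hence
\[
R=\diag(m_j)_{j\in\cB}\,(I-\widetilde P\tr)\,\diag(\mu_j)_{j\in\cB}
\]
is a non-singular M-matrix. Such a matrix is completely-$\mathcal S$, and its Skorohod problem has a unique solution \cite{HR}, \cite[Chapter~7]{ChenYao}.
\end{proof}

In particular, suppose that $k$ is the only bottleneck and that \eqref{T2} holds. Theorem~\ref{thm:main} (iv) gives, with arbitrary feedback,
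\begin{equation}
\label{eq:bravo}
\lim_{t\to\infty}\frac{\Var(N_k(t))}{t}=\Big(1-\frac2\pi\Big)\Big(\Var\big(F^0_k(1)\big)+\lambda_k\mu_k^2\Var(\eta_k)\Big).
\end{equation}
This is the single queue formula of \cite{AMNW}, with the variance rate of the arrivals replaced by that of the visits to $k$ in the zero service time network.

\subsection*{Two Queues in Series}

In the presence of a bottleneck, \eqref{T2} is needed even for the variance at a fixed time.

\begin{proposition}
Consider two single-class queues in series that satisfy (A1)--(A4) and \eqref{T1}, with $\rho_1<1=\rho_2$. Then \eqref{eq:bravo} holds for $k=2$ if and only if $\eta_1$ satisfies \eqref{T2}.
\end{proposition}

\begin{proof}
Only necessity remains to be shown. By Theorem~\ref{thm:main} (i), $N_2^\circ(t)/\sqrt t$ converges in law. By the calculation in the proof of (iv), the variance of the limit is the right side of \eqref{eq:bravo}. Suppose that the variances converge to this value. Tightness then bounds the means, and hence the second moments. So the means converge to the mean of the limit, the second moments converge likewise, and $N_2^\circ(t)^2/t$ is UI.

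We have $\cI_2=-m_2N_2^\circ-\beta_2^S$, and $\cI_2$ is non-decreasing from zero. Therefore
\[
m_2\|N_2^\circ\|_t\le m_2|N_2^\circ(t)|+2\|\beta\|_t .
\]
Also $N_2\le N_1\le E_1$, so $\|N_1^\circ\|_t\le\|N_2^\circ\|_t+\|\beta\|_t$. By Lemma~\ref{lem:noise}, $\|N_1^\circ\|_t^2/t$ is UI, and Lemma~\ref{lem:T2} applies.
\end{proof}

\subsection*{Numerical Example}

We take the six-class network of \cite[Section~6]{MNS}. Its non-zero routing probabilities between classes are
\[
p_{1,3}=p_{1,4}=p_{2,1}=p_{2,4}=p_{3,1}=p_{4,5}=p_{4,6}=\tfrac12,\qquad p_{5,4}=1 .
\]
Exogenous arrivals enter classes $1$ and $2$ at rates $1$ and $4$, each with variance rate $2$. This gives $\lambda=(4,4,2,8,4,4)\tr$. Service times are Erlang~2. Classes $1$ and $2$ share a server under a static priority rule. The other classes have their own servers, with $(\mu_3,\dots,\mu_6)=(5,\,8.25,\,5,\,5)$. We lower $\mu_1=\mu_2$ from the value $8.25$ used in \cite{MNS} to $8$, which makes the shared server a bottleneck.

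To check (A5), note that while the high priority queue is positive, it is served at rate $8$ and fed at rate at most $4$. Queue $3$ is fed at rate at most $4<\mu_3$. The shared server feeds class $4$ at rate at most $4$, so Lemma~\ref{lem:drain} applies to $\cN=\{4,5,6\}$. Thus (A5) holds with $\Delta=8e_l$, where $l$ is the low priority class and $e_l$ is a unit vector. We compute
\[
\Lambda e_1=\tfrac13(4,0,2,4,2,2)\tr,\qquad\Lambda e_2=\tfrac16(4,6,2,10,5,5)\tr,\qquad64\,\Gamma=\tfrac{146}9 ,
\]
and $b_{i,j}=8\,p_{i,j}(\Lambda e_l)_i/\big((\Lambda e_l)_1+(\Lambda e_l)_2\big)$. Table~\ref{tab} shows the values of \eqref{eq:single} for three flows.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc|cc|cc}
 & & & \multicolumn{2}{c|}{priority to class 1} & \multicolumn{2}{c}{priority to class 2}\\
flow & stable rate & $8\Upsilon_{i,j}$ & $b_{i,j}/8$ & critical rate & $b_{i,j}/8$ & critical rate\\
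\hline
$1\to3$ & $32/9\approx3.556$ & $46/9$ & $1/5$ & $2.769$ & $1/2$ & $2.474$\\
$2\to1$ & $3/2$ & $3$ & $3/10$ & $1.131$ & $0$ & $1.500$\\
$5\to4$ & $199/18\approx11.056$ & $37/9$ & $1/2$ & $10.474$ & $1/2$ & $10.474$
\end{tabular}
\caption{Variance rates of flows when the shared server is under-loaded (stable rate) and when it is a bottleneck (critical rate).}
\label{tab}
\end{table}

The stable rates are the same for both priority rules. At critical load the rates of $1\to3$ and $2\to1$ depend on the rule, because the rule decides which class holds the queue. The rate of $5\to4$ does not, since a service of either class at the shared server sends a job to class $4$ with probability $1/2$.

\section{Conclusion}
\label{sec:conclusion}

For networks with loads below one, a stable fluid model and arrivals of finite variance, \eqref{T1} is exactly the condition under which the diffusion parameters of \cite{MNS} describe the paths of the flows, and exactly the condition under which they describe the covariances. For networks with bottlenecks that satisfy (A1)--(A6) and \eqref{T2}, the covariance rates exist and are given by \eqref{eq:general}. This covers every generalized Jackson network with finite variances and loads at most one.

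With two or more bottlenecks we have reduced the rates to the matrices $\Psi_1$ and $\Psi_2$ of a reflected Brownian motion, but we have not evaluated these matrices in closed form. We have also not treated overloaded servers, or critical multi-class networks for which (A5) or (A6) fails.

\end{document}
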